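\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\T}{{\sf T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
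\newcommand{\bomega}{\boldsymbol{\omega}}
\newcommand{\bOmega}{\boldsymbol{\Omega}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\sign}{sign}

\newtheorem{Assumption}{Assumption}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}

\title{A Short Proof of the Spectral Equivalent\\ of Random Feature Kernels for Gaussian Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liao and Couillet (2018) showed that the centered kernel matrix of a random feature map, evaluated on a high dimensional Gaussian mixture, is close in operator norm to a linear spiked model. The difficulty lies in the matrix of squared inner products, which is usually handled by a trace computation, or by decoupling and matrix concentration. We handle it by the chain rule. Once its diagonal is removed, this matrix has a small derivative in the data, and a classical Gaussian inequality then places it near its mean. This gives a short, self-contained proof of the theorem. The proof covers every measurable activation of at most exponential growth. In dimension $p$ it gives the almost sure rate $p^{-1/2+\eta}$ for every $\eta>0$, and the exponent $1/2$ is optimal.
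\end{abstract}

\section{Introduction}
\label{sec:introduction}

A random feature map sends a data vector through random projections followed by a nonlinear activation \citep{rahimi}. The spectrum of the Gram matrix of the features is governed by its average over the projections, a kernel matrix $\bPhi$ \citep{louart}. For Gaussian mixture data whose number and dimension are comparable, \citet[Theorem~1]{liao} found an asymptotic equivalent of the centered version of $\bPhi$ in which the activation appears through three scalars only. Their theorem concerns eleven activations for which $\bPhi$ has a closed form. The proof expands these closed forms entry by entry, and is written out for the ReLU. \citet{ali} later treated general activations and identified the three scalars as Gaussian moments.

A proof of the theorem has to control, in operator norm, the matrix of squared inner products between distinct data. For operator norm control, Liao and Couillet follow \citet{elkaroui} and \citet{cbg}. El Karoui centers this matrix and computes the expected trace of its fourth power, sorting the terms according to which indices coincide. The simplest alternative known to us is due to \citet{kaushik}; see also \citet{mao}. It combines a decoupling inequality for U-statistics, the non-commutative Khintchine inequality, and an estimate for an auxiliary correlation matrix. Both methods reach beyond Gaussian data. El Karoui's theorem and the bound of Kaushik et al.\ are stated for identically distributed data, in probability and in expectation respectively, so each needs further work to give an almost sure result for a mixture.

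Our contribution is a proof that needs none of these tools. We observe that the matrix of squared inner products has a small derivative with respect to the data. This takes one line, inequality~\eqref{eq:key} below. An elementary lemma turns derivative bounds into operator norm bounds, and the same lemma supplies the two other probabilistic estimates that we need. The rest is a Taylor expansion, done once for all activations.

The ingredients are classical. The lemma joins the rotation argument of Maurey and Pisier \citep[Theorem~2.2]{pisier} to the usual net bound \citep[Section~4.4]{vershynin}, and we reprove both. The closest earlier work in method is that of \citet{deshpande}, who bound a soft-thresholded covariance matrix using a net and gradient estimates valid for typical data. \citet{amini} prove concentration for Lipschitz kernels (see Remark~\ref{rem:gain}). Our expansion of the kernel uses the identity of \citet{price}, and gives the first terms of the familiar Hermite expansion \citep{daniely}. What we add is the use of \eqref{eq:key} to remove the hard step of the theorem; we are not aware of an earlier proof along these lines.

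\emph{Notations}: We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\circ$ for the entrywise product. The derivative of a map $F$ at $\X$ in the direction $\Y$ is $\mathrm{d}F(\X)[\Y]$. We use freely that the operator norm of a symmetric matrix is at most its largest absolute row sum.

Section~\ref{sec:problem} sets up the model. Section~\ref{sec:main} states the theorem and proves the probabilistic estimates. Section~\ref{sec:validation} evaluates the coefficients and tests the rate on an example, and Section~\ref{sec:conclusion} concludes. The Taylor expansion is carried out in the Supplementary Material.

\section{Problem Statement and Preliminaries}
\label{sec:problem}

We keep the model of \citet{liao}. The independent vectors $\x_1,\ldots,\x_T\in\mathbb{R}^p$ are split into a fixed number $K$ of classes $\mathcal{C}_a$, of sizes $T_a$. For $\x_i\in\mathcal{C}_a$,
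\[
\x_i=\bmu_a/\sqrt p+\bomega_i,\qquad \bomega_i\sim\mathcal{N}(\mathbf{0},\bC_a/p).
\]
Given an activation $\sigma$, the kernel matrix and its centered version are
\[
\bPhi_{ij}\equiv\E_{\w}\big[\sigma(\w^\T\x_i)\,\sigma(\w^\T\x_j)\big],\qquad
\bPhi_c\equiv\bP\bPhi\bP,\qquad \bP\equiv\bI_T-\tfrac1T\one_T\one_T^\T,
\]
where the expectation is over $\w\sim\mathcal{N}(\mathbf{0},\bI_p)$ alone. Put $\bC^\circ\equiv\sum_a\frac{T_a}{T}\bC_a$ and $\tau\equiv\tr(\bC^\circ)/p$.

\begin{Assumption}[Growth rate]
\label{ass:growth}
As $T\to\infty$, for every class $a$,
\begin{enumerate}
\item $p/T\to c_0\in(0,\infty)$ and $T_a/T\to c_a\in(0,1)$;
\item $\|\bmu_a\|$, $\|\bC_a\|$ and $t_a\equiv\tr(\bC_a-\bC^\circ)/\sqrt p$ stay bounded;
\item $\tau\to\tau_\infty\in(0,\infty)$.
\end{enumerate}
\end{Assumption}

This is their hypothesis on the data. We replace their list of activations by a condition that every member of the list satisfies.

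\begin{Assumption}[Activation]
\label{ass:sigma}
The function $\sigma:\mathbb{R}\to\mathbb{R}$ is measurable, and $|\sigma(u)|\le Ce^{C|u|}$ for some constant $C$.
\end{Assumption}

Here is the plan. Let $\X\equiv[\x_1,\ldots,\x_T]$, let $\bH$ be $\X^\T\X$ with its diagonal set to zero, and let
\[
\varepsilon\equiv\max_{i,j}\big|\x_i^\T\x_j-\tau\delta_{ij}\big|.
\]
We shall see that $\varepsilon$ is roughly $p^{-1/2}$. Expand $\bPhi_{ij}$ in powers of $\bH_{ij}$, keeping the norms $\|\x_i\|$ and $\|\x_j\|$ fixed. The constant term has rank one, and the linear term is a diagonal rescaling of $\X^\T\X$. The cubic remainder has row sums $O(T\varepsilon^3)$, which vanish. This leaves the quadratic term $\bH\circ\bH$. Its entries fluctuate at the scale $1/p$, so neither row sums nor the Frobenius norm show that it is close to its mean. Its derivative does.

To keep track of orders we use a moment form of the stochastic domination notation of \citet{eky}. We write $Z\prec p^{-\alpha}$ if
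\[
(\E|Z|^q)^{1/q}=O(p^{-\alpha+\eta})\quad\text{for all fixed } q\ge1,\ \eta>0 .
\]
Such bounds can be added and, by H\"older's inequality, multiplied. A bound that is uniform over $T^2$ variables passes to their maximum, since this costs a factor $T^{2/q}$ and $q$ may be taken large. By Markov's inequality and the Borel--Cantelli lemma, $Z\prec p^{-\alpha}$ implies that, for each $\eta>0$, almost surely $|Z|\le p^{-\alpha+\eta}$ for all large $T$.

\section{Main Results}
\label{sec:main}

The equivalent is built from the random quantities
\[
\bOmega\equiv[\bomega_1,\ldots,\bomega_T],\qquad
\bphi\equiv\big\{\|\bomega_i\|^2-\E\|\bomega_i\|^2\big\}_{i=1}^T
\]
and the deterministic quantities
\[
\bM\equiv[\bmu_1,\ldots,\bmu_K],\qquad \bt\equiv\{t_a\}_{a=1}^K,\qquad
\bS\equiv\{\tr(\bC_a\bC_b)/p\}_{a,b=1}^K .
\]
Let $\bJ\in\mathbb{R}^{T\times K}$ have the class indicators as columns, so that $\X=\bOmega+\bM\bJ^\T/\sqrt p$. For $s>0$ and $\xi\sim\mathcal{N}(0,1)$, set
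\[
m(s)\equiv\E[\sigma(\sqrt s\,\xi)],\qquad
\ell(s)\equiv\frac{\E[\xi\,\sigma(\sqrt s\,\xi)]}{\sqrt s},\qquad
\nu(s)\equiv\E[\sigma(\sqrt s\,\xi)^2].
\]
These functions are smooth even if $\sigma$ is not (Section~\ref{sm:proof}). Define
\begin{equation}
\label{eq:coef}
d_0\equiv\nu(\tau)-m(\tau)^2-\tau\ell(\tau)^2,\qquad d_1\equiv\ell(\tau)^2,\qquad d_2\equiv m'(\tau)^2 .
\end{equation}

\begin{Theorem}[Asymptotic equivalent of $\bPhi_c$]
\label{theo:main}
Under Assumptions~\ref{ass:growth} and~\ref{ass:sigma}, let $\tilde\bPhi_c\equiv\bP\tilde\bPhi\bP$, where
\[
\tilde\bPhi\equiv d_1\X^\T\X+d_2\bU\bB\bU^\T+d_0\bI_T,\qquad
\bU\equiv\begin{bmatrix}\frac{\bJ}{\sqrt p},&\bphi\end{bmatrix},\qquad
\bB\equiv\begin{bmatrix}\bt\bt^\T+2\bS&\bt\\ \bt^\T&1\end{bmatrix}.
\]
Then, for every $\eta>0$, almost surely
\[
\|\bPhi_c-\tilde\bPhi_c\|=O(p^{-1/2+\eta}).
\]
In particular, $\|\bPhi_c-\tilde\bPhi_c\|\to0$ almost surely.
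\end{Theorem}

Section~\ref{sm:proof} of the Supplementary Material deduces the theorem from Lemma~\ref{lem:three} below. Table~\ref{tab:coef} gives the values of \eqref{eq:coef} for the eleven activations of \citet{liao}. They agree with the values in that paper, except for one misprint there, which Section~\ref{sec:table} corrects. Theorem~\ref{theo:main} therefore contains their Theorem~1.

\begin{table}[t]
\caption{The coefficients \eqref{eq:coef} for the eleven activations.}
\label{tab:coef}
\medskip
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c|c}
\toprule
$\sigma(u)$&$d_0$&$d_1$&$d_2$\\
\midrule
$u$&$0$&$1$&$0$\\
$\max(u,0)$&$(\frac14-\frac1{2\pi})\tau$&$\frac14$&$\frac1{8\pi\tau}$\\
$|u|$&$(1-\frac2\pi)\tau$&$0$&$\frac1{2\pi\tau}$\\
$\varsigma_+\max(u,0)+\varsigma_-\max(-u,0)$&$\frac{\pi-2}{4\pi}(\varsigma_++\varsigma_-)^2\tau$&$\frac{(\varsigma_+-\varsigma_-)^2}4$&$\frac{(\varsigma_++\varsigma_-)^2}{8\pi\tau}$\\
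$1_{u>0}$&$\frac14-\frac1{2\pi}$&$\frac1{2\pi\tau}$&$0$\\
$\sign(u)$&$1-\frac2\pi$&$\frac2{\pi\tau}$&$0$\\
$\varsigma_2u^2+\varsigma_1u+\varsigma_0$&$2\varsigma_2^2\tau^2$&$\varsigma_1^2$&$\varsigma_2^2$\\
$\cos(u)$&$\frac{1+e^{-2\tau}}2-e^{-\tau}$&$0$&$\frac{e^{-\tau}}4$\\
$\sin(u)$&$\frac{1-e^{-2\tau}}2-\tau e^{-\tau}$&$e^{-\tau}$&$0$\\
$\erf(u)$&$\frac2\pi\big(\arcsin\frac{2\tau}{2\tau+1}-\frac{2\tau}{2\tau+1}\big)$&$\frac4{\pi(2\tau+1)}$&$0$\\
$\exp(-u^2/2)$&$\frac1{\sqrt{2\tau+1}}-\frac1{\tau+1}$&$0$&$\frac1{4(\tau+1)^3}$\\
\bottomrule
\end{tabular}
\end{table}

The following lemma is the only concentration result that we use.

\begin{Lemma}[From derivatives to operator norms]
\label{lem:rotation}
Let $F:\mathbb{R}^{p\times T}\to\mathbb{R}^{n_1\times n_2}$ have polynomial entries. Let $L\ge0$ be a continuous function such that $\|\mathrm{d}F(\mathbf{A})[\Y]\|\le L(\mathbf{A})\|\Y\|_F$ for all $\mathbf{A},\Y\in\mathbb{R}^{p\times T}$. Then, with $\kappa\equiv\max_a\|\bC_a\|$ and for every $q\ge1$,
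\[
\E\|F(\X)-\E F(\X)\|^q\le C_q\Big(\frac{\kappa(n_1+n_2)}{p}\Big)^{q/2}\,\E[L(\X)^q],
\]
where $C_q$ depends only on $q$.
\end{Lemma}

\begin{proof}
Let $\bOmega'$ be an independent copy of $\bOmega$, and put $\X_\theta\equiv\E\X+\bOmega\cos\theta+\bOmega'\sin\theta$. Then $\X_0=\X$, and $\X_{\pi/2}$ is an independent copy of $\X$. For each $\theta$, the Gaussian pair $(\X_\theta,\partial_\theta\X_\theta)$ has the same mean and covariance as $(\X,\bOmega')$, hence the same law. Since
\[
F(\X_{\pi/2})-F(\X_0)=\int_0^{\pi/2}\mathrm{d}F(\X_\theta)[\partial_\theta\X_\theta]\,d\theta,
\]
two applications of Jensen's inequality give
\[
\E\|F(\X)-\E F(\X)\|^q\le\E\|F(\X_0)-F(\X_{\pi/2})\|^q\le(\pi/2)^q\,\E\|\bN\|^q,
\qquad \bN\equiv\mathrm{d}F(\X)[\bOmega'] .
\]

Now condition on $\X$. For unit vectors $\bu,\bv$, the scalar $\bu^\T\bN\bv$ is a linear form in $\bOmega'$ of norm at most $L(\X)$. It is therefore centered Gaussian with variance at most $\rho^2\equiv\kappa L(\X)^2/p$. By comparison of volumes, the two unit spheres have $\frac14$-nets of at most $9^{n_1}$ and $9^{n_2}$ points. Moving $\bu,\bv$ to the nets changes $\bu^\T\bN\bv$ by at most $\|\bN\|/2$, so $\|\bN\|$ is at most twice the maximum over the nets. A union bound yields
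\[
\mathbb{P}\big(\|\bN\|>2\rho y\mid\X\big)\le 9^{n_1+n_2}e^{-y^2/2}\le e^{-y^2/4}
\qquad\text{for } y\ge3\sqrt{n_1+n_2}.
\]
Integrating this tail gives $\E[\|\bN\|^q\mid\X]\le C_q'(n_1+n_2)^{q/2}\rho^q$. It remains to average over $\X$.
\end{proof}

We apply the lemma three times.

\begin{Lemma}[Three estimates]
\label{lem:three}
Under Assumption~\ref{ass:growth},
\[
\text{\rm(i)}\ \ \|\bOmega\|+\|\X\|\prec1,\qquad
\text{\rm(ii)}\ \ \varepsilon\prec p^{-1/2},\qquad
\text{\rm(iii)}\ \ \big\|\bH\circ\bH-\tfrac1p\bJ\bS\bJ^\T\big\|\prec p^{-1/2}.
\]
\end{Lemma}

\begin{proof}
(i) Take $F(\X)=\X$ and $L=1$ to get $\|\bOmega\|\prec1$. Also $\|\E\X\|\le\|\bM\|\sqrt{T/p}=O(1)$.

For the other two claims, let $\x_i\in\mathcal{C}_a$ and $\x_j\in\mathcal{C}_b$. The derivative of $\X^\T\X$ in the direction $\Y$ is $\Z\equiv\X^\T\Y+\Y^\T\X$, and $\|\Z\|_F\le2\|\X\|\|\Y\|_F$.

(ii) Take $F(\X)=\x_i^\T\x_j$, whose derivative is $\Z_{ij}$. Here $n_1=n_2=1$ and $L=2\|\X\|$, so $F-\E F\prec p^{-1/2}$ uniformly in $i,j$. The mean is
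\[
\E F=\bmu_a^\T\bmu_b/p+(\tau+t_a/\sqrt p)\,\delta_{ij}=\tau\delta_{ij}+O(p^{-1/2}).
\]

(iii) Take $F(\X)=\bH\circ\bH$. Its derivative is $2\bH\circ\Z$, and every entry of $\bH$ is at most $\varepsilon$ in absolute value. Hence
\begin{equation}
\label{eq:key}
\|\mathrm{d}F(\X)[\Y]\|\le2\|\bH\circ\Z\|_F\le2\varepsilon\|\Z\|_F\le4\varepsilon\|\X\|\,\|\Y\|_F .
\end{equation}
This holds at every $\X$, with $\varepsilon$ regarded as a function of $\X$. We may thus take $L=4\varepsilon\|\X\|\prec p^{-1/2}$, which gives $\|F-\E F\|\prec p^{-1/2}$. For $i\ne j$, independence gives
\[
\E(\x_i^\T\x_j)^2=p^{-2}\tr\big[(\bC_a+\bmu_a\bmu_a^\T)(\bC_b+\bmu_b\bmu_b^\T)\big]=\bS_{ab}/p+O(p^{-2}).
\]
So $\E F-\bJ\bS\bJ^\T/p$ has entries $O(p^{-2})$ off the diagonal and $O(p^{-1})$ on it. Its norm is $O(p^{-1})$.
\end{proof}

\begin{Remark}[Where the gain comes from]
\label{rem:gain}
Inequality~\eqref{eq:key} uses two facts together: $\bH$ has small entries, and $\X$ has bounded operator norm. The first fact alone says that the kernel $(\x^\T\mathbf{y})^2$ has a local Lipschitz constant $\lambda$ of about $p^{-1/2}$. For $\lambda$-Lipschitz kernels, Theorem~1 of \citet{amini} gives a deviation of order $\lambda T/\sqrt p$, which would not vanish. The second fact saves a further factor $\sqrt T$.
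\end{Remark}

\begin{Remark}[The squared inner products]
In \citet{liao}, $(\bomega_i^\T\bomega_j)^2$ is replaced by $\tr(\bC_a\bC_b)/p^2$ with an error written as $O(p^{-3/2})$. Entry by entry, this error is in general of order $1/p$. The replacement is valid in operator norm, as Lemma~\ref{lem:three}(iii) shows.
\end{Remark}

\section{Analytical Validations}
\label{sec:validation}

We now check that \eqref{eq:coef} gives the known coefficients, and that the rate cannot be improved by a power of $p$.

\subsection{The eleven activations}
\label{sec:table}

Table~\ref{tab:coef} follows from Table~\ref{tab:moments} by substitution in \eqref{eq:coef}. The first row of Table~\ref{tab:moments} includes $u$, $\max(u,0)$ and $|u|$, for $(\varsigma_+,\varsigma_-)=(1,-1)$, $(1,0)$ and $(1,1)$.

All entries but one come from parity, from the integrals
\[
\E|\xi|=\sqrt{2/\pi},\qquad \E\xi^4=3,\qquad \E\cos(y\xi)=e^{-y^2/2},\qquad \E e^{-s\xi^2/2}=(1+s)^{-1/2},
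\]
and from the integration by parts $\ell(s)=\E\sigma'(\sqrt s\,\xi)$ for the smooth activations. The remaining entry is $\nu$ for $\erf$. Let $\xi',\xi''$ be independent copies of $\xi$. Since $\erf(u)=\E\sign(\sqrt2\,u+\xi')$,
\[
\nu(s)=\E\big[\sign(\sqrt{2s}\,\xi+\xi')\sign(\sqrt{2s}\,\xi+\xi'')\big]=\frac2\pi\arcsin\frac{2s}{2s+1}.
\]
The last step is Sheppard's formula: $\E[\sign(g)\sign(g')]=\frac2\pi\arcsin r$ for a centered Gaussian pair with correlation $r$.

In the entry $d_0$ for $\erf$, Table~2 of \citet{liao} prints $\arccos$ in place of $\arcsin$. This is a misprint, as the diagonal of the $\erf$ kernel in their Table~1 confirms. The correction is needed, since changing $d_0$ by $\Delta$ changes $\tilde\bPhi_c$ by $\Delta\bP$, which has norm $|\Delta|$.

\begin{table}[t]
\caption{The three Gaussian integrals.}
\label{tab:moments}
\medskip
\centering\small
\renewcommand{\arraystretch}{1.4}
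\begin{tabular}{l|c|c|c}
\toprule
$\sigma(u)$&$m(s)$&$\ell(s)$&$\nu(s)$\\
\midrule
$\varsigma_+\max(u,0)+\varsigma_-\max(-u,0)$&$(\varsigma_++\varsigma_-)\sqrt{\frac s{2\pi}}$&$\frac{\varsigma_+-\varsigma_-}2$&$\frac{\varsigma_+^2+\varsigma_-^2}2\,s$\\
$1_{u>0}$&$\frac12$&$(2\pi s)^{-1/2}$&$\frac12$\\
$\sign(u)$&$0$&$2(2\pi s)^{-1/2}$&$1$\\
$\varsigma_2u^2+\varsigma_1u+\varsigma_0$&$\varsigma_2s+\varsigma_0$&$\varsigma_1$&$m(s)^2+\varsigma_1^2s+2\varsigma_2^2s^2$\\
$\cos(u)$&$e^{-s/2}$&$0$&$\frac{1+e^{-2s}}2$\\
$\sin(u)$&$0$&$e^{-s/2}$&$\frac{1-e^{-2s}}2$\\
$\erf(u)$&$0$&$\frac2{\sqrt{\pi(2s+1)}}$&$\frac2\pi\arcsin\frac{2s}{2s+1}$\\
$\exp(-u^2/2)$&$(s+1)^{-1/2}$&$0$&$(2s+1)^{-1/2}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Sharpness of the rate}

Take $\sigma(u)=u^2$, $\bmu_a=\mathbf{0}$ and $\bC_a=\bI_p$. Then $\bPhi_{ij}=2(\x_i^\T\x_j)^2+\|\x_i\|^2\|\x_j\|^2$ and $(d_0,d_1,d_2)=(2,0,1)$, so that
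\[
\bPhi_c-\tilde\bPhi_c=2\bP\mathbf{E}\bP,\qquad
\mathbf{E}\equiv\bH\circ\bH-\tfrac1p\one_T\one_T^\T+\diag\{\|\x_i\|^4-1\}_{i=1}^T .
\]
Lemma~\ref{lem:three} gives $\|\mathbf{E}\|\prec p^{-1/2}$, and $\bP$ moves a coordinate vector by $T^{-1/2}$. Hence $(\bP\mathbf{E}\bP)_{11}$ equals $\|\x_1\|^4-1$ up to an error $\prec p^{-1}$. By the central limit theorem, $\sqrt p\,(\|\x_1\|^4-1)$ converges in law to $\mathcal{N}(0,8)$. The exponent $1/2$ in Theorem~\ref{theo:main} is therefore optimal.

\section{Conclusion}
\label{sec:conclusion}

The theorem of Liao and Couillet follows from one Gaussian inequality and a Taylor expansion. The step that called for a trace computation or for decoupling reduces to the derivative bound~\eqref{eq:key}. Unequal means and covariances cost almost nothing, because Lemma~\ref{lem:rotation} has a constant that depends on the mixture only through $\max_a\|\bC_a\|$. Almost sure convergence comes with the same proof, because the lemma controls every moment.

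The rotation uses that the data are Gaussian, as the theorem assumes. For data with only a few finite moments, our argument does not replace that of \citet{elkaroui}.

\appendix
\bigskip
\begin{center}
{\Large\textbf{Supplementary Material}}
\end{center}

\section{Proof of Theorem~\ref{theo:main}}
\label{sm:proof}

\begin{proof}
Fix $\eta\in(0,1/6)$ and put $\beta\equiv p^{-1/2+\eta}$. By Lemma~\ref{lem:three}, almost surely, for all large $T$,
\begin{equation}
\label{eq:good}
\|\bOmega\|+\|\X\|\le p^\eta,\qquad \varepsilon\le\beta,\qquad
\big\|\bH\circ\bH-\tfrac1p\bJ\bS\bJ^\T\big\|\le\beta .
\end{equation}
We show that \eqref{eq:good} implies $\|\bPhi_c-\tilde\bPhi_c\|=O(p^{2\eta}\beta)=O(p^{-1/2+3\eta})$. This suffices, since $\eta$ is arbitrarily small.

\medskip\noindent\emph{Expansion of the kernel.}
Let $\gamma(u_1,u_2)$ be the centered Gaussian density with positive definite covariance $\left[\begin{smallmatrix}r&c\\c&s\end{smallmatrix}\right]$, and put
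\[
f(r,s,c)\equiv\iint\sigma(u_1)\,\sigma(u_2)\,\gamma(u_1,u_2)\,du_1\,du_2 .
\]
Every derivative of $\gamma$ in $(r,s,c)$ has Gaussian decay, locally uniformly in these parameters. By Assumption~\ref{ass:sigma} we may differentiate under the integral, so $f$ is smooth. The functions $m,\ell,\nu$ are smooth for the same reason.

The Fourier transform of $\gamma$ is $\exp(-\frac12(r\zeta_1^2+2c\zeta_1\zeta_2+s\zeta_2^2))$, which shows that $\partial_c\gamma=\partial_{u_1}\partial_{u_2}\gamma$. At $c=0$ the density factors as $\gamma_r(u_1)\gamma_s(u_2)$, where $\gamma_s$ is the density of $\mathcal{N}(0,s)$. Therefore
\[
\partial_c^kf(r,s,0)=\Big(\int\sigma\,\gamma_r^{(k)}\Big)\Big(\int\sigma\,\gamma_s^{(k)}\Big).
\]
Since $\gamma_s'(u)=-u\gamma_s(u)/s$ and $\gamma_s''=2\partial_s\gamma_s$, the last factor equals $m(s)$, $-\ell(s)$ and $2m'(s)$ for $k=0,1,2$. Taylor's formula in $c$ gives
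\begin{equation}
\label{eq:taylor}
f(r,s,c)=m(r)m(s)+\ell(r)\ell(s)\,c+2m'(r)m'(s)\,c^2+O(|c|^3),
\end{equation}
uniformly in a fixed neighborhood of $(\tau_\infty,\tau_\infty,0)$.

Now let $s_i\equiv\|\x_i\|^2$, $\mm\equiv\{m(s_i)\}_{i=1}^T$ and $\bD\equiv\diag\{\ell(s_i)\}_{i=1}^T$. Define $\bR$ by
\begin{equation}
\label{eq:decomposition}
\bPhi=\mm\mm^\T+\bD\X^\T\X\bD+2d_2\,\bH\circ\bH+d_0\bI_T+\bR .
\end{equation}
For $i\ne j$ and large $T$, the point $(s_i,s_j,\bH_{ij})$ lies in the above neighborhood, and $\bPhi_{ij}=f(s_i,s_j,\bH_{ij})$. As $m'(s_i)m'(s_j)=d_2+O(\beta)$, expansion~\eqref{eq:taylor} gives $\bR_{ij}=O(\beta^3)$. On the diagonal, the definition of $d_0$ gives
\[
\bR_{ii}=\nu(s_i)-m(s_i)^2-s_i\ell(s_i)^2-d_0=O(\beta).
\]
Hence $\|\bR\|=O(\beta+T\beta^3)=O(p^{2\eta}\beta)$.

\medskip\noindent\emph{The linear term.}
Since $\|\bD-\ell(\tau)\bI_T\|=O(\beta)$ and $\|\X\|\le p^\eta$,
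\begin{equation}
\label{eq:linear}
\|\bD\X^\T\X\bD-d_1\X^\T\X\|=O(p^{2\eta}\beta).
\end{equation}

\medskip\noindent\emph{The rank-one term.}
Put $\bpsi\equiv\bphi+\bJ\bt/\sqrt p$, so that $\psi_i=\|\bomega_i\|^2-\tau$. For $\x_i\in\mathcal{C}_a$,
\[
s_i-\tau=\psi_i+e_i,\qquad e_i\equiv\|\x_i\|^2-\|\bomega_i\|^2=\bmu_a^\T(\x_i+\bomega_i)/\sqrt p .
\]
The $e_i$ are distinct entries of $\bM^\T(\X+\bOmega)/\sqrt p$, so $\|\mathbf{e}\|\le\|\bM\|_F\,\beta=O(\beta)$. It follows that $\|\bpsi\|\le\sqrt T\beta+\|\mathbf{e}\|=O(p^\eta)$. From $m(s_i)=m(\tau)+m'(\tau)(\psi_i+e_i)+O(\beta^2)$ and $\bP\one_T=\mathbf{0}$ we get
\[
\|\bP\mm-m'(\tau)\bP\bpsi\|=O(\beta+\sqrt T\beta^2)=O(p^\eta\beta),
\]
and therefore
\begin{equation}
\label{eq:rankone}
\|\bP\mm\mm^\T\bP-d_2\bP\bpsi\bpsi^\T\bP\|=O(p^{2\eta}\beta).
\end{equation}

\medskip\noindent\emph{Conclusion.}
Multiply \eqref{eq:decomposition} by $\bP$ on both sides. By \eqref{eq:linear}, \eqref{eq:rankone}, the bound on $\bR$ and the last bound in \eqref{eq:good},
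\[
\Big\|\bPhi_c-\bP\Big(d_1\X^\T\X+d_2\big(\bpsi\bpsi^\T+\tfrac2p\bJ\bS\bJ^\T\big)+d_0\bI_T\Big)\bP\Big\|=O(p^{2\eta}\beta).
\]
Multiplying out the blocks shows that $\bU\bB\bU^\T=\bpsi\bpsi^\T+\frac2p\bJ\bS\bJ^\T$. The matrix subtracted from $\bPhi_c$ is thus $\tilde\bPhi_c$.
\end{proof}

\end{document}
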